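# A Direct Convergence Proof for Simultaneous Perturbation Batch Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Fonteneau and Prashanth (2014) for MCPG-SPSA, a projected policy gradient algorithm for batch, off-policy reinforcement learning. We subtract the remaining noise from each iterate and evaluate a Moreau envelope of the cost-to-go at the resulting point. This quantity decreases at every late step taken away from the stationary set, and convergence follows by a level-crossing argument. No limiting differential equation is needed. The conclusion holds with probability one, uniformly in the batch and the step-sizes. We also show that the stability clause in the original statement can be weakened but not deleted.

## 1 Introduction

This paper concerns policy search for discounted Markov decision processes when only a finite batch of transitions is available. MCPG-SPSA estimates the cost-to-go of two randomly perturbed policies with the model-free Monte Carlo (MFMC) estimator of Fonteneau et al. (2010). It then takes a projected step along the simultaneous perturbation (SPSA) gradient estimate of Spall (1992).

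Theorem 1 of Fonteneau and Prashanth (2014), henceforth FP, asserts that if the accumulated MFMC error is asymptotically negligible, then the iterates approach the equilibria of the projected gradient flow as the perturbation size vanishes. Their proof delegates the convergence argument to Kushner and Clark (1978).

We replace that argument by two one-step inequalities. The entire proof is Appendix A. Beyond calculus, it uses only the almost sure convergence of $L^2$-bounded martingales. Appendices B and C deal with other readings of the original statement and play no part in the proof.

## 2 Related work

Earlier work falls into two groups: the ordinary differential equation (ODE) method and direct Lyapunov arguments.

The ODE method interpolates the iterates, proves equicontinuity, identifies the limit curves together with their boundary terms, and transfers their behaviour back to the algorithm. For projected recursions with vanishing bias, see Majewski et al. (2018), Davis et al. (2020), and Borowski and Miasojedow (2025). A fixed perturbation size leaves a persistent bias, which calls for a further robustness argument. Such arguments use chain recurrence (Tadić and Doucet, 2017), perturbed differential inclusions (Ramaswamy and Bhatnagar, 2016; Bolte et al., 2024), or input-to-state stability (Paul et al., 2026). Appendix A needs none of these steps.

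Our ingredients come from the second group. The Moreau envelope was used as a Lyapunov function for stochastic methods by Davis and Drusvyatskiy (2019). The closest work is that of Li and Milzarek (2022), who combine it with an excursion argument to obtain almost sure convergence. Their proximal gradient result assumes unbiased estimates and a Lipschitz gradient, so it does not cover the present setting. Absorbing accumulated noise into the iterate and treating noncritical levels as barriers are classical devices; see Delyon (1996) and Andrieu et al. (2005). Solodov and Zavriev (1998) treat persistent errors by a direct Lyapunov method.

Our contribution is to evaluate the envelope at the noise-corrected iterate, with a small smoothing parameter. One inequality then handles the noise, the bias and the projection together, for any continuously differentiable objective.

## 3 The Setting

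A system evolves by $x_{t+1}=f(x_t,u_t,w_t)$ with i.i.d. disturbances $w_t$, and incurs costs $c(x_t,u_t,w_t)\in[0,1]$. For a policy $\mu^\theta$ and a discount factor $\gamma\in(0,1)$, the cost-to-go from a fixed state $x_0$ is

$$
J(\theta)=\mathbb E\sum_{t\ge0}\gamma^t c(x_t,\mu^\theta(x_t),w_t).
$$

We minimize $J$ over a compact convex set $\Theta\subset\mathbb R^N$, with Euclidean projection $\Gamma$. We take $J$ to be $C^1$ near $\Theta$. This is implicit in FP, who treat $\nabla J$ as a continuous vector field and use Taylor expansions with quadratic remainder.

The projected gradient ODE is

$$
\dot\theta=\bar\Gamma(-\nabla J(\theta)):=\lim_{\tau\downarrow0}\frac{\Gamma(\theta-\tau\nabla J(\theta))-\theta}{\tau}. \tag{1}
$$

The minus sign is missing from FP's displayed ODE and equilibrium set, but appears in their Lyapunov computation. The equilibria form the nonempty compact set

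$$
\mathcal Z=\{\theta\in\Theta:\langle\nabla J(\theta),z-\theta\rangle\ge0\ \text{ for all }z\in\Theta\}.
$$

Indeed, $\theta^\tau=\Gamma(\theta-\tau\nabla J(\theta))$ is characterized by $\langle(\theta^\tau-\theta)/\tau+\nabla J(\theta),z-\theta^\tau\rangle\ge0$ for all $z\in\Theta$. This gives $\theta^\tau=\theta$ on $\mathcal Z$, and letting $\tau\downarrow0$ gives the converse.

## 4 Algorithm Structure

MFMC assembles $p$ trajectories of length $T$ from the batch. At each step it selects the unused transition nearest to the current state-action pair, breaking ties by lowest index. It returns the average discounted cost $\hat J(\theta)$ of these trajectories, so $0\le\hat J\le1/(1-\gamma)$.

Given $\delta>0$ and $\theta_0\in\Theta$, MCPG-SPSA performs

$$
\theta_{t+1}=\Gamma(\theta_t-a_tG_t),\qquad
G_t=\frac{\hat J(\theta_t+\delta\Delta_t)-\hat J(\theta_t-\delta\Delta_t)}{2\delta}\,\Delta_t .
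$$

Here $\Delta_t$ is uniform on $\{\pm1\}^N$ and independent of the batch and the past. The contribution of the MFMC error to $G_t$ is

$$
\xi_t=\frac{(\hat J-J)(\theta_t+\delta\Delta_t)-(\hat J-J)(\theta_t-\delta\Delta_t)}{2\delta}\,\Delta_t .
$$

## 5 Main Results

### 5.1 Convergence of MCPG-SPSA

FP's assumptions (A1)–(A4) require Lipschitz dynamics, costs and policies, a bounded state-action space, continuously differentiable policies, and irreducible positive recurrent chains. We make no use of them. Their other two assumptions are:

**(A5)** The step-sizes are positive, $\sum a_t=\infty$ and $\sum a_t^2<\infty$.

**(A6)** The series $\sum a_t\xi_t$ converges. (FP write this as a Cauchy condition.)

FP's statement also introduces $\mathcal Z$ as a set of *asymptotically stable* equilibria. An asymptotically stable equilibrium is isolated, so this clause makes the compact set $\mathcal Z$ finite. We keep only a much weaker consequence:

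**(S)** The set $J(\mathcal Z)$ has empty interior.

**Theorem 1.** *Assume (A5) and (S). For every $\varepsilon>0$ there is $\delta_0>0$, depending only on $\varepsilon$, $J$ and $\Theta$, such that for each $\delta\in(0,\delta_0)$,*

$$
\limsup_{t\to\infty}\operatorname{dist}(\theta_t,\mathcal Z)\le\varepsilon
$$

*almost surely on the event that (A6) holds.*

This is FP's convergence to $\mathcal Z$ as $\delta\to0$, with probability one in place of $1-\eta$.

**Remark 1.** Condition (S) is automatic if $J$ is convex. It is also automatic if $\Theta$ is a box and $J$ is $C^N$. For this, apply on each face the Morse–Sard theorem: the critical values of a real $C^n$ function of $n$ variables have measure zero.

### 5.2 The role of the stability clause

FP's clause might instead mean that $\mathcal Z$ is stable as a set. The conclusion holds under that reading too.

**Proposition 1.** *In Theorem 1, (S) may be replaced by the following condition: for every $\varepsilon>0$ there is $r>0$ such that solutions of (1) starting within $r$ of $\mathcal Z$ stay within $\varepsilon$ of it.*

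The clause cannot be an instruction to discard unstable equilibria. Take one state, cost $c=u$, policy $\mu^\theta=e^{-\theta^2}$, $\Theta=[-1,1]$ and $\theta_0=0$. Both $J$ and $\hat J$ are even, so $\xi_t=0$ and the iterate stays at the maximizer.

Nor can the clause be deleted.

**Proposition 2.** *There is an instance with $\Theta=[0,1]^4$, $J\in C^1$, and a fixed batch, initial point and step-size sequence, with the following properties. It satisfies (A1)–(A5), and (A6) holds almost surely for every small $\delta$. Yet for some $\varepsilon>0$ and along a sequence $\delta_k\to0$,*

$$
\mathbb P\Big(\limsup_t\operatorname{dist}(\theta_t,\mathcal Z)>\varepsilon\Big)\ge2^{-8}.
$$

## 6 Conclusions

The convergence of MCPG-SPSA follows from a one-step distance inequality and the descent inequality it implies. As in FP, (A6) remains an assumption on the MFMC error. We have not treated their smoothed functional or Newton variants.

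# Appendix

## A Asymptotic convergence of MCPG-SPSA

Let $D>0$ bound the diameter of $\Theta$, and let $M>0$ bound $|\nabla J|$ on $\Theta$. The function

$$
q(\theta)=D^{-2}\Big(\max_{z\in\Theta}\langle\nabla J(\theta),\theta-z\rangle\Big)^2
$$

is continuous on $\Theta$ and vanishes exactly on $\mathcal Z$. Let $\omega$ be a common nondecreasing modulus of continuity for $q$ on $\Theta$ and for $\nabla J$ on a compact neighbourhood of $\Theta$.

For small $\delta$, the mean value theorem gives

$$
G_t=\nabla J(\theta_t)+b_t+m_t+\xi_t,\qquad
|b_t|\le N\omega(\delta\sqrt N),\qquad
m_t=(\Delta_t\Delta_t^{\top}-I)\nabla J(\theta_t).
$$

The $m_t$ are bounded martingale differences, so $\sum a_tm_t$ converges almost surely by (A5). Call a run *regular* if $\sum a_t(m_t+\xi_t)$ converges. Almost every run satisfying (A6) is regular, and the rest of the argument is deterministic.

On a regular run, put

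$$
y_t=\theta_t-\sum_{s\ge t}a_s(m_s+\xi_s),\qquad \beta=DN\omega(\delta\sqrt N).
$$

Then $y_t-\theta_t\to0$ as $t\to\infty$, and $\beta\to0$ as $\delta\to0$. In this appendix, $o(1)$ refers to late times on a fixed run.

**Lemma 1.** *On a regular run, uniformly in $z\in\Theta$,*

$$
|y_{t+1}-z|^2-|y_t-z|^2\le2a_t\big(\langle\nabla J(\theta_t),z-\theta_t\rangle+\beta+o(1)\big).
$$

*Proof.* Write $\theta_{t+1}=\theta_t-a_t(G_t+n_t)$. Since $\Gamma$ is the nearest-point projection, $|n_t|\le|G_t|$ and $\langle n_t,z-\theta_{t+1}\rangle\le0$. Since $\hat J$ is bounded and $\delta$ is fixed, $n_t$ is bounded. The left side of the claim equals

$$
2a_t\Big\langle\nabla J(\theta_t)+b_t+n_t,\ z-\frac{y_t+y_{t+1}}2\Big\rangle .
$$

The midpoint is within $o(1)$ of both $\theta_t$ and $\theta_{t+1}$. Replace it by $\theta_{t+1}$ in the term containing $n_t$, and by $\theta_t$ in the other two. ∎

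**Lemma 2.** *Let $\kappa>0$, and let $\delta$ be small enough in terms of $\kappa$, $J$ and $\Theta$. On every regular run there are numbers $v_t$ such that, for all large $t$,*

$$
|v_t-J(\theta_t)|\le\kappa,\qquad v_{t+1}\le v_t-a_t\big(q(\theta_t)-\kappa\big).
$$

*Proof.* For $\lambda>0$ to be chosen, let

$$
v_t=\min_{z\in\Theta}\Big\{J(z)+\frac{|y_t-z|^2}{2\lambda}\Big\}.
$$

Let $z_t$ be any minimizer and put $r_t=|\theta_t-z_t|/\lambda$. First-order optimality gives, uniformly in $w\in\Theta$,

$$
\langle\nabla J(z_t),z_t-w\rangle\le\lambda^{-1}\langle\theta_t-z_t,z_t-w\rangle+o(1).
$$

Maximizing over $w$, and separately taking $w=\theta_t$, we obtain

$$
q(z_t)\le r_t^2+o(1),\qquad
\lambda^{-1}\langle\nabla J(z_t),z_t-\theta_t\rangle\le-r_t^2+o(1). \tag{2}
$$

The second inequality gives $r_t^2\le Mr_t+o(1)$, so eventually $|\theta_t-z_t|\le2M\lambda$. Hence $|v_t-J(\theta_t)|\le4M^2\lambda+o(1)$.

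Now use $z_t$ as a candidate in the minimum defining $v_{t+1}$. By Lemma 1 and then (2),

$$
\begin{aligned}
\frac{v_{t+1}-v_t}{a_t}
&\le\frac{\langle\nabla J(\theta_t),z_t-\theta_t\rangle+\beta}{\lambda}+o(1)\\
&\le-q(\theta_t)+(2M+1)\,\omega(2M\lambda)+\frac\beta\lambda+o(1).
\end{aligned}
$$

Choose $\lambda$ so that $4M^2\lambda$ and $(2M+1)\omega(2M\lambda)$ are below $\kappa/3$. Then require $\beta/\lambda<\kappa/3$. ∎

*Proof (Theorem 1).* Choose $\alpha>0$ such that $q(\theta)\ge2\alpha$ whenever $\operatorname{dist}(\theta,\mathcal Z)\ge\varepsilon$, and set

$$
\rho=\frac{\alpha\varepsilon^2}{4(MD+1)}.
$$

By (S), there is a finite set $R$, disjoint from $J(\mathcal Z)$, that meets every open subinterval of $[\min_\Theta J-1,\max_\Theta J+1]$ of length $\rho$. By compactness, we can choose $0<\kappa\le\min(\alpha,1)$ so that

$$
\operatorname{dist}(J(\theta),R)\le2\kappa\quad\Longrightarrow\quad q(\theta)>\kappa. \tag{3}
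$$

Take $\delta$ small enough for Lemma 2 and for $\beta\le1/2$, and fix a regular run.

*The values $v_t$ oscillate by at most $\rho$.* Suppose $v_t<\ell\le v_{t+1}$ with $\ell\in R$ and $t$ large. Since $v_{t+1}-v_t\le a_t\kappa\le\kappa$, we have $|J(\theta_t)-\ell|\le2\kappa$. Then (3) and Lemma 2 give $v_{t+1}<v_t$, a contradiction. So no point of $R$ lies strictly between $\liminf v_t$ and $\limsup v_t$, and

$$
\limsup v_t-\liminf v_t\le\rho. \tag{4}
$$

*A visit far from $\mathcal Z$ lowers $v_t$ by nearly $2\rho$.* Suppose $\operatorname{dist}(\theta_m,\mathcal Z)\ge2\varepsilon$ for arbitrarily large $m$. From time $m$, and for as long as $|\theta_t-\theta_m|<\varepsilon$, Lemma 2 gives $v_{t+1}\le v_t-\alpha a_t$. As $v_t$ is bounded and $\sum a_t=\infty$, there is a first $n>m$ with $|\theta_n-\theta_m|\ge\varepsilon$. Summing Lemma 1 with $z=\theta_m$ yields

$$
\varepsilon^2-o(1)\le2(MD+1)\sum_{t=m}^{n-1}a_t .
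$$

Therefore $v_m-v_n\ge\alpha\sum_{t=m}^{n-1}a_t\ge2\rho-o(1)$, which contradicts (4).

Thus $\limsup\operatorname{dist}(\theta_t,\mathcal Z)\le2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

**Remark 2.** With no condition on $\mathcal Z$, summing Lemma 2 still gives $\limsup_n\sum_{t\le n}a_tq(\theta_t)/\sum_{t\le n}a_t\le\kappa$. So the weighted fraction of time spent away from $\mathcal Z$ always vanishes as $\delta\to0$.

## B Proof of Proposition 1

Here the hypothesis concerns the ODE, so we must produce a solution of it. Suppose there are regular runs with $\delta_k\to0$ and $\limsup_t\operatorname{dist}(\theta_t,\mathcal Z)>\varepsilon$. Let $r<\varepsilon$ be a stability radius for $\varepsilon/2$.

By Lemma 2, there is a constant $H$ such that, for all large $k$, any late stretch spent farther than $r$ from $\mathcal Z$ has total step-size at most $H$. So run $k$ has arbitrarily late passages from distance at most $r$ to distance above $\varepsilon$, each of total step-size at most $H+1$.

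Let $X_k$ be the step function that starts at such a passage and holds each subsequent $\theta_t$ for a time $a_t$. If the passages are chosen late enough, summing Lemma 1 gives

$$
|X_k(\tau')-z|^2-|X_k(\tau)-z|^2\le2\int_\tau^{\tau'}\langle\nabla J(X_k),z-X_k\rangle+o(1) \tag{5}
$$

as $k\to\infty$, uniformly for $z\in\Theta$ and bounded $\tau\le\tau'$.

Taking $z=X_k(\tau)$ gives $|X_k(\tau')-X_k(\tau)|^2\le2MD(\tau'-\tau)+o(1)$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a continuous curve $X$ that satisfies (5) without error. The choice $z=X(\tau)$ then shows that $L=\sup_{[\tau,\tau']}|X-X(\tau)|$ obeys $L^2\le2ML(\tau'-\tau)$. Hence $X$ is Lipschitz.

At a time $\tau>0$ where $X$ is differentiable, (5) shows that $n=-\dot X-\nabla J(X)$ is normal to $\Theta$. It is orthogonal to $\dot X$, because both $\pm\dot X$ are tangent to $\Theta$. Thus $\dot X$ is the projection of $-\nabla J(X)$ onto the tangent cone, which is the standard expression for the directional derivative in (1).

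So $X$ solves (1), starts within $r$ of $\mathcal Z$, and reaches distance at least $\varepsilon$. This contradicts the choice of $r$. ∎

## C Proof of Proposition 2

We use the theorem of Whitney (1935) that some $W\in C^1(\mathbb R^2)$ has an arc $A$ of critical points whose endpoints have different values. It is known that such functions produce nonstationary chain recurrence in gradient flows (Hurley, 1995; see also Tadić and Doucet, 2017). The task is to realize this effect with MFMC under (A6).

Let $h(x)=x_1+2x_2+4x_3-8x_4$ and $P=\{h=0\}$. For $d\in\{\pm1\}^4$, the values $h(d)$ are distinct odd integers in $[-15,15]$, with sign $-d_4$. Write $\mathbf 1=(1,1,1,1)$ and $d^*=(1,1,1,-1)$, and take $\theta_0=0$.

**Closed orbits.** Extend $W$ to $\mathbb R^3$, independently of height. Join the endpoints of $A$ by a smooth embedded arc $B$ in the upper half-space, with vertical end segments. Near $B$, take a smooth function of the nearest point of $B$ that agrees with $W$ on these segments and has nonzero derivative along $B$ between them. Splice it with $W$ by a cutoff in height within the segments.

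Place this picture in $P\cap\operatorname{int}\Theta$ by a similarity, extend constantly in the normal direction, cut off and rescale. We obtain $J_0\in C^1(\mathbb R^4)$, supported in $\operatorname{int}\Theta$, with $|J_0|\le1/4$. It has a loop in $P$ made of an arc of critical points and one nonconstant trajectory of $-\nabla J_0$. Fix $x^*$ on that trajectory.

Follow a long piece of the trajectory, then return very slowly along a smooth path near the rest of the loop, where $\nabla J_0$ is small. Smooth this closed curve and perturb it slightly in $C^1$ to make it embedded, which is possible since $\dim P=3$. This gives smooth periodic curves $X_k$ in $P$, passing within $2^{-k}$ of $x^*$, with $|\dot X_k+\nabla J_0(X_k)|\le2^{-k}$.

Smoothing $\nabla J_0$ and correcting it in a tube around $X_k$ gives smooth fields $F_k$ with

$$
\dot X_k=-F_k(X_k),\qquad \sup|F_k-\nabla J_0|=O(2^{-k}).
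$$

All these curves and supports can be kept in one compact subset of $\operatorname{int}\Theta$.

**Parameters.** Starting with $t_1=0$, alternately choose $\delta_k$ and a block of step-sizes $(a_t)_{t_k\le t<t_{k+1}}$ with sum at least one. Each $\delta_k$ is taken small in terms of $F_k$ and the earlier choices, and in particular $\delta_{k+1}<\delta_k/100$.

For fixed $k$, write $\delta=\delta_k$, $s_t=a_t/(4\delta)$ and $\sigma=s_{t_k}$. Using long blocks of small terms, arrange that

$$
s_t\ge1\ \ (t<t_k),\qquad \sigma\le\delta/4,\qquad \sum_{t>t_k}s_t^2\le10^{-4}\sigma^2 .
$$

Then (A5) holds. We also take all the $\delta_k$ and $a_t$ algebraically independent over $\mathbb Q$.

**The cost-to-go.** Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. For $|h(\theta)|<\delta/2$ and $d\in\{\pm1\}^4$, set

$$
K_k(\theta+\delta d)=\chi\big(h(\theta)/\delta\big)\big[J_0(\theta)+\delta\langle F_k(\theta),d\rangle-J_0(\theta+\delta d)\big].
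$$

Set $K_k=0$ outside these sixteen disjoint slabs. For small $\delta_k$, the bracket is $O(2^{-k}\delta)$ and its gradient is $O(2^{-k})$.

Hence $J=\frac12+J_0+\sum_kK_k$ is $C^1$, takes values in $[0,1]$, and is constant near $\partial\Theta$. On $P$ we have $\nabla J=\nabla J_0$, so $x^*\notin\mathcal Z$. Moreover,

$$
\frac{J(\theta+\delta d)-J(\theta-\delta d)}{2\delta}=\langle F_k(\theta),d\rangle
\qquad\text{if }|h(\theta)|\le\delta/4. \tag{6}
$$

**The evaluator.** To *install the move* $(\theta,d,j)$, with $j\in\{1,2\}$, means to set $\hat J(\theta-\delta d)=j/2$. Unassigned values of $\hat J$ are zero. Provided $\hat J(\theta+\delta d)=0$, an iterate at $\theta$ that draws $\Delta_t=\pm d$ then goes to $\Gamma(\theta+js_td)$.

For each $k$, install $(0,\mathbf 1,1)$, $(\mathbf 1,-\mathbf 1,1)$ and $(\sigma\mathbf 1,d^*,1)$. Declare $\theta^*=\sigma\mathbf 1+s_{t_k+1}d^*$ *active* at time $t_k+2$.

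Let the path $Y$ start at the point of $P$ with the same first three coordinates as $\theta^*$, go straight to $X_k$ at unit speed, and then follow $X_k$. Put $Y_t=Y(\sum_{t_k+2\le i<t}a_i)$. Let $\pi$ retain the first three coordinates.

Given a point $\theta$ active at time $t$, do the following for each $d$ with $h(d)h(\theta)<0$:

- Install $(\theta,d,j)$, with $j=2$ if $\langle\pi(\theta-Y_t),\pi d\rangle<0$ and $j=1$ otherwise.
- Declare $\theta+js_td$ active at time $t+1$ if it lies in $[\sigma/2,1-\sigma/2]^4$.

These moves never trigger the projection, since $s_t\le\sigma/100$.

Every reachable point is a combination of $1$ and the $s_t$ with integer vector coefficients. By independence, an active point has $h\ne0$ and determines its time, and a query point $\theta+\delta_kd$ determines $k$, $\theta$ and $d$. So the assignments do not conflict, and only installed moves occur.

An active move satisfies $|h(\theta_{t+1})|\le\max(|h(\theta_t)|-s_t,30s_t)$. Thus $|h|\le\sigma$ at active points, and $h\to0$ uniformly as their time increases.

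It follows that every point of $Q=\{\hat J\ne0\}$ is isolated in $Q$. Indeed, the query points of active points lie in the regions $\delta_k/2\le|h|\le16\delta_k$, which are disjoint and shrink to $P$. For fixed $k$ there are finitely many per time. They therefore accumulate only on the hyperplanes $h=\delta h(d)$, which contain none of them. Among the three initial query points, only $-\delta\mathbf 1$ lies on such a hyperplane, and it is isolated because active points stay away from $0$.

**Realization by MFMC.** Let $C_1$ be the set of accumulation points of $Q$, and put

$$
C_2=C_1\cup\{\hat J=\tfrac12\},\qquad C_3=C_1\cup\{\hat J=1\},\qquad C_4=\mathbb R^4 .
$$

These sets are closed, so each $C_l$ is the zero set of a smooth function $\phi_l:\mathbb R^4\to[0,1]$. Take one state, actions $(u_0,\dots,u_4)\in[0,1]\times[-1,1]^4$ with Euclidean distance, and

$$
\mu^\theta=(J(\theta),-\phi_1(\theta),\dots,-\phi_4(\theta)),\qquad
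c(u)=\min\{1,\ (1-\gamma)u_0+\tfrac12u_2^++u_3^+\}.
$$

Then (A1)–(A4) hold and the cost-to-go is $J$.

Let $p=T=1$. For $l=1,\dots,4$, let the $l$th batch action have $u_l=1$ and all other coordinates zero. The four costs are $0,\frac12,1,0$. The squared distance from $\mu^\theta$ to action $l$ is $2\phi_l(\theta)$ plus a term independent of $l$. So MFMC selects the first $l$ with $\theta\in C_l$, and returns exactly the prescribed $\hat J(\theta)$.

**Runs with $\delta=\delta_k$.** Before time $t_k$, the iterate switches between $0$ and $\mathbf 1$ with probability $1/8$ per step. Thus $\theta_{t_k}=0$ with probability at least $1/2$, and $\theta_{t_k+2}=\theta^*$ with probability at least $2^{-7}$.

A run that misses $\theta^*$, or later ceases to be active, almost surely stops within $\sigma$ of $\partial\Theta$ at a point with no installed move. From then on $\xi_t=0$, so (A6) holds.

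While the run is active, put $e_t=\pi(\theta_t-Y_t)$. For the direction $d$ of the next move, $\pi d$ is uniform on $\{\pm1\}^3$. Writing $\mathbb E_t$ for expectation given the past,

$$
\mathbb E_t[j\langle e_t,\pi d\rangle]=-\tfrac12\mathbb E_t|\langle e_t,\pi d\rangle|\le-|e_t|/4 .
$$

For small $\delta_k$ we also have $|Y_{t+1}-Y_t|\le s_t/8$. Therefore

$$
\begin{aligned}
\mathbb E_t|e_{t+1}|^2&\le|e_t|^2-s_t|e_t|/4+13s_t^2,\\
h(\theta_{t+1})^2&\le h(\theta_t)^2-2s_t|h(\theta_t)|+900s_t^2 .
\end{aligned} \tag{7}
$$

Apply the maximal inequality to the nonnegative supermartingale $|e_t|^2+13\sum_{i\ge t}s_i^2$, stopped when activity ends. Given that $\theta^*$ is reached, the probability that $|e_t|$ ever exceeds $\sigma/8$ is at most $64\cdot13\cdot10^{-4}<1/2$.

Otherwise, since $|h(\theta_t)|\le\sigma$, every coordinate of $\theta_t-Y_t$ is at most $\sigma/4$ in absolute value. The coordinates of $Y$ lie in $[7\sigma/8,1-\sigma]$, so the run stays active. It is therefore active forever with probability at least $2^{-8}$.

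On almost every run that is active forever, (7) and supermartingale convergence give $\theta_t-Y_t\to0$ and $\sum a_t|\theta_t-Y_t|<\infty$. Write $\equiv$ for equality up to the terms of a convergent series. By (6), martingale convergence and the Lipschitz continuity of $F_k$,

$$
\begin{aligned}
a_t\xi_t&=\theta_t-\theta_{t+1}-a_t\Delta_t\Delta_t^\top F_k(\theta_t)\\
&\equiv\theta_t-\theta_{t+1}-a_tF_k(Y_t)\\
&\equiv(\theta_t-Y_t)-(\theta_{t+1}-Y_{t+1}).
\end{aligned}
$$

So (A6) holds on these runs too. They accumulate at every point of $X_k$, and hence

$$
\limsup_t\operatorname{dist}(\theta_t,\mathcal Z)\ge\operatorname{dist}(x^*,\mathcal Z)-2^{-k}.
$$

This exceeds $\varepsilon=\frac12\operatorname{dist}(x^*,\mathcal Z)$ for all large $k$.

**Runs with other small $\delta$.** Apart from $-\delta_k\mathbf 1$ and $(1+\delta_k)\mathbf 1$, every point of $Q$ has both $\mathbf 1$ and $\pm d^*$ among its coefficient vectors. By independence, it is not a multiple of a sign vector. So if $\delta$ is small and differs from every $\delta_k$, then $\hat J(\pm\delta\Delta_t)=0$. The iterate stays at $0$ with $\xi_t=0$, and (A6) again holds. ∎
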